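# Why do Nonlinear CNNs Whiten their Input? An Exact Energy Profile for the First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The first layer of a trained Convolutional Neural Network (CNN) has a characteristic energy profile and approximately whitens its input. Chowers and Weiss explained this with a formula for linear CNNs with a frozen readout and uncorrelated patches. We derive the profile of a *nonlinear* CNN with a trained readout and overlapping, non-Gaussian patches. We first show that when no single patch predicts the label, the training loss on large images converges to an explicit measure of redundancy, and gradient descent follows the gradient of that measure. We then solve these dynamics for a wide, normalized layer with large filters and an activation such as ReLU. At every iteration, a single run has a deterministic profile that depends on the images only through their second order statistics. For small step sizes it converges to whitening at an exponential rate. The ReLU network learns the same filters as a linear network with a larger ridge penalty.

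## 1 Introduction

CNNs that differ in architecture, random seed and even labels end up with very similar first layers. Chowers and Weiss [7] quantified this with the energy profile, the sensitivity $e_i$ of the filter bank to the $i$th principal component of the image patches. Their main theorem concerns a depth-2 linear CNN with global average pooling. It states that after $t$ gradient steps of size $\eta$ from a small initialization,

$$e_i\ \propto\ \frac{|1-(1-\eta\lambda_i^2)^t|}{\lambda_i},\tag{1}$$

where $\lambda_i^2$ is the variance of the component. The limit $1/\lambda_i$ is whitening, the transformation predicted by the redundancy reduction hypothesis [2, 6].

Three gaps separate this theorem from the networks it is meant to explain. The network is linear and its readout is never trained. The patches of an image are assumed uncorrelated, which excludes overlapping patches. Finally, as we explain in Section 2, (1) describes an average over training sets rather than a single run. Why, then, should a nonlinear CNN whiten, and do so in every run?

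In this paper we close all three gaps for CNNs with a normalized first layer and a dense readout. We show that **the supervised loss itself becomes a redundancy reduction loss**, for any width and filter size, and for smooth CNNs of any depth (Theorem 3.1). Our main result is an **exact formula for the energy profile of a nonlinear CNN at every iteration**, in the limit of many large filters (Theorem 4.1). The filters move by an amount comparable to their norm, so the network is not linearized around its initialization. We then prove that the profile **converges to whitening** (Theorem 4.2).

## 2 Energy Profiles and the Linear Formula

An image is a centered stationary random field $x$ on $\mathbb Z^2$ with $c$ channels. We call its scalar entries pixels. The $\ell\times\ell$ patch at site $j$ is $p_j\in\mathbb R^d$, with $d=c\ell^2$. Strided convolutions are included by regrouping pixels into channels. The training set has $N$ i.i.d. pairs $(x^n,y^n)$, and the network reads the patches at a square of $J$ sites.

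We write $P$ for the covariance operator of the image, $\Pi$ for the projection onto the pixels of $p_0$, and $\Sigma=\Pi P\Pi$ for the patch covariance, viewed as a $d\times d$ matrix.

**Definition 2.1** ([7]). Let $u_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_i^2$. The *energy profile* of filters $w_1,\dots,w_K$ is given by $e_i^2=\frac1K\sum_k(w_k^\top u_i)^2$.

We use two assumptions, in which $D$ is an arbitrary fixed constant.

**(A1) Images are locally dependent.** The pixels have a dependency graph: disjoint sets of pixels with no edge between them are independent. Its degrees and edge lengths are at most $D$. Pixels have eighth moments at most $D$, patches have a density, and $P\succeq I/D$.

**(A2) No single patch predicts the label.** The label is a vector of fixed dimension with $\mathbb E|y|^2=1$, $\mathbb E|y|^4\le D$, and $\mathbb E[y\mid p_j]=0$ for all $j$.

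Assumption (A2) is the nonlinear counterpart of the label assumption in [7]. It holds for centered random labels. It also holds for some labels that are determined by the image, such as a product of two balanced signs computed from distant regions.

The derivation of (1) replaces the absolute empirical correlation between the label and a component by its mean. That quantity is asymptotically half-normal, so its fluctuations are as large as its mean. Width does not help, because global average pooling gives every filter the same gradient. Pooling with random signs repairs this, and also allows correlated patches.

**Proposition 2.2.** *Assume (A1), $y=\pm1$ and $\mathbb E[yp_j]=0$ for all $j$. Let $f(x)=J^{-1/2}\sum_{k,j}\epsilon_{kj}w_k^\top p_j$, with frozen independent uniform signs $\epsilon_{kj}$. Run $t$ gradient steps of size $\eta$ from zero on $\frac1{2N}\sum_n(y^n-f(x^n))^2$. As $N,J\to\infty$,*

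$$\sqrt N\,e_i\ \Rightarrow\ \frac{|1-(1-\eta\lambda_i^2)^t|}{\lambda_i}\sqrt{\chi_K^2/K}.$$

The short proof is in Appendix A.1. Thus (1) does describe single runs of a wide linear network with this readout. We now turn to nonlinear networks whose readout is trained.

## 3 Is Redundancy Reduction Hidden in the Training Loss?

Our basic layer is a convolution, followed by batch normalization with population statistics and an activation:

$$\Gamma_W(p)_k=\phi(v_k^\top p),\qquad v_k=\frac{w_k}{\sqrt{w_k^\top\Sigma w_k}},\qquad k=1,\dots,K.\tag{2}$$

We assume that $\phi$ is Lipschitz and that $\phi'$ is Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$. Backpropagation may use any fixed value for $\phi'(0)$. This covers ReLU, leaky ReLU, GELU, tanh and the identity.

The centered responses $z_{k,j}=\Gamma_W(p_j)_k-\mathbb E\,\Gamma_W(p_j)_k$ feed a dense readout $A$ with ridge penalty $\gamma>0$:

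$$L(W)=\min_A\frac1N\Big[\sum_n\Big|y^n-\frac1{\sqrt{JK}}\sum_{k,j}A_{k,j}z_{k,j}(x^n)\Big|^2+\gamma|A|^2\Big].\tag{3}$$

The filters are trained by gradient descent on $L$. Equivalently, the readout is trained to convergence between updates of the filters. We let $N,J\to\infty$ with $N/(cJ)\to\alpha\in(0,\infty)$, so $\alpha$ is the number of training images per pixel.

Let $T=\frac cK\operatorname{Cov}(z)$, an operator on $\ell^2([K]\times\mathbb Z^2)$. For shift-invariant operators on this space, define the trace $\tau(B)=\frac1c\sum_kB_{(k,0),(k,0)}$. Let $m>0$ be the unique solution of

$$\gamma m+\tau\big[mT(1+\alpha mT)^{-1}\big]=1,\tag{4}$$

and set $\mathcal L(W)=\gamma m$. This function does not involve the labels.

**Theorem 3.1.** *Assume (A1) and (A2). Let $\Gamma_W$ be the layer (2), with nonzero filters of any number and size. Alternatively, let it be a stack of any number of convolutional layers whose activations have bounded Lipschitz derivatives, with $p_j$ its receptive field. Then:*

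*(a) $L(W)\to\mathcal L(W)$ in probability.*

*(b) For every initialization, step size and $t$, the $t$th gradient descent iterate of $L$ converges in probability to that of $\mathcal L$.*

*(c) Among representations with a given width and total variance $\tau(T)$, the value $\gamma m$ is smallest exactly when $T$ is a multiple of the identity.*

*Proof Sketch.* By (A2), the prediction for a held-out image is uncorrelated with its label. The training loss therefore depends only on how strongly each image can influence its own prediction, which is determined by the spectrum of $T$. A uniform operator norm bound extends the convergence to gradients, and (c) is Jensen's inequality. The full proof is in Appendix A.2. ∎

In other words, a readout fits such labels best when its inputs are uncorrelated across channels and locations. The layers below it receive exactly that objective.

## 4 Theory in Nonlinear CNNs

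We now solve these dynamics for the layer (2). We consider a sequence of problems with $d\to\infty$ and $K/d\to\infty$, keeping $D,\alpha,\gamma,\phi$ fixed, and add one assumption.

**(A3) Patch boundaries are negligible:** $\|(1-\Pi)P\Pi\|_F^2=o(d)$.

For overlapping patches with $\ell\to\infty$ this follows from (A1), since only a fraction $O(1/\ell)$ of the pixels is near the boundary. It also holds when $\ell=1$ and different patches are uncorrelated, as in [7].

For a standard Gaussian $G$, assume $\mu=\mathbb E\phi'(G)\neq0$ and put

$$a=\mu^2,\qquad b=\operatorname{Var}\phi(G)-a\ge0,\qquad\beta=(\gamma+b)/a.$$

For a function $\psi(s)$, write $\overline\psi=\frac1d\sum_i\psi(\lambda_i^2)$. We define a gain $F_t(s)$, starting from $F_0=1$. Given $F_t$, let

$$q_t=\overline{sF_t^2},\qquad M_t(s)=sF_t(s)^2/q_t.$$

Thus $M_t$ is the normalized output variance of a component, and whitening means $M_t=1$ on the spectrum. Define $\theta_t>0$, $h_t$ and $\nu_t$ by

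$$\beta\theta_t+\overline{\Big(\frac{\theta_tM_t}{1+\theta_tM_t}\Big)}=\alpha,\qquad h_t=(1+\theta_tM_t)^{-2},\qquad\nu_t=\overline{M_th_t}.\tag{5}$$

The next gain is

$$F_{t+1}(s)=F_t(s)\big[1+\eta_t\,s\,(h_t(s)-\nu_t)\big],\qquad\eta_t=\frac{2\eta\gamma\theta_t}{\alpha a\,q_t(\beta+\nu_t)}.\tag{6}$$

**Theorem 4.1.** *Assume (A1)–(A3). Initialize the filters of (2) independently from $\mathcal N(0,\sigma^2I)$ and run gradient descent on (3) with step size $\eta\sigma^2dK$, for any fixed $\eta>0$. For every $t$,*

$$\frac1{\sigma^2dK}\sum_k\big|w_k(t)-F_t(\Sigma)\,w_k(0)\big|^2\to0$$

*in probability, as $N,J\to\infty$ and then $d\to\infty$. The energy profile at iteration $t$ is*

$$e_i=\sigma\prod_{n<t}\big|1+\eta_n\lambda_i^2\big(h_n(\lambda_i^2)-\nu_n\big)\big|+\sigma\xi_i,\tag{7}$$

*where $\frac1d\sum_i\xi_i^2\to0$ in the same sense.*

*Proof Sketch.* Suppose the filters are close to independent Gaussian vectors. Their linear responses share one space of linear functions of the image, where they compete. Their nonlinear responses are spread over a much larger space and act as an extra ridge $b$. Normalization removes the part of the gradient that would only change the variance of a response. What remains is one linear map applied to every filter, so the filters stay close to Gaussian and the argument repeats. The full proof is in Appendix A.3. ∎

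The profile does not depend on the labels, the seed, the training sample or the higher order statistics of the images. The next theorem identifies its limit. Define the autocorrelation of the normalized filter outputs by

$$\mathcal C_t(j)=\frac1K\sum_k\mathbb E_x\big[(v_k(t)^\top p_0)(v_k(t)^\top p_j)\big].$$

**Theorem 4.2.** *In the setting of Theorem 4.1 there are $\eta_*,C>0$, depending only on $D,\alpha,\gamma,\phi$, such that for $\eta\le\eta_*$ and all $t$,*

$$\overline{(M_t-1)^2}\le Ce^{-\eta t/C}.$$

*Hence the leading term of (7) becomes proportional to $1/\lambda_i$. Moreover, for each fixed $t$ and $j\neq0$,*

$$|\mathcal C_t(j)|\le Ce^{-\eta t/C}+o_P(1).$$

*Proof Sketch.* The recursion (6) is gradient descent on a multiple of $\theta$. Very small gains grow and very large gains shrink, so all gains stay in a fixed positive interval. There the excess loss is comparable to $\overline{(M_t-1)^2}$ and is controlled by the squared gradient. The full proof is in Appendix A.4. ∎

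## 5 Comparing Theory to Reported Practice

We ran no experiments, but the theory can be compared qualitatively with three published observations.

**Linear theory predicts nonlinear networks** [7]. The recursion sees the activation only through $\beta$ and $\eta\gamma/a$. For ReLU, $a=\frac14$ and $b=\frac14-\frac1{2\pi}$. From the same initialization, a ReLU CNN therefore learns asymptotically the same filters, at every iteration, as the linear version of (2) with

$$\gamma'=4\gamma+1-\frac2\pi,\qquad\eta'=\frac{4\eta\gamma}{\gamma'}.$$

**Profiles rise and then fall** [7, 14]. For every $t\ge1$ we have $F_t(0)=1$ and $F_t'(0)=\sum_{n<t}\eta_n(1-\nu_n)>0$. So the gain increases with the variance among sufficiently weak components, while it decreases among whitened ones. A peak is present after a single step. With $r=\theta_0s/q_0$, the derivative $F_1'(s)$ has the sign of $(1-r)/(1+r)^3-\nu_0$, which changes exactly once on $s>0$.

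**Training rescales the initialization** [12]. Guth et al. observed that trained weights largely remain a linearly transformed copy of their Gaussian initialization. Theorem 4.1 proves this for our model and identifies the transformation as $F_t(\Sigma)$.

## 6 Related Works

The closest work is [7], which supplies the energy profile and the link between training and whitening. Maennel et al. [14] proved that, for Gaussian inputs and random labels, the covariance of the filters shares its eigenvectors with that of the input. They studied the map between the eigenvalues experimentally and left its shape unexplained by proof. Equation (7) determines this map in our model.

Torralba and Weiss [18] showed that optimal representations for a contrastive loss perform partial whitening. Their loss contains an explicit uniformity term, and their theorems describe optima rather than trajectories. Rabinovich and Weiss [17] proved for general architectures that the first layer does not move in directions of zero input variance. Our formula describes the directions in which it does move.

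Eliminating the readout is the variable projection method [11], studied for neural networks in [5, 15]. Furtlehner [10] derived spectral dynamics for features that follow the gradient of an asymptotic ridge loss. Equation (4) is a Marchenko–Pastur equation, and our proof of Theorem 3.1(a) is the standard leave-one-out argument [3, 13]. That a nonlinearity acts as a ridge is known for fixed kernels and random features [9, 16]. We show that it continues to do so, for the gradient as well as the loss, while convolutional filters are trained. We also use Stein's method for local dependence [8] and the norm growth argument for scale-invariant losses [1].

## 7 Discussion

We have shown that a nonlinear CNN with overlapping patches learns a deterministic energy profile that tends to whitening. The cause is that fitting locally uninformative labels is itself a redundancy reduction objective. Theorem 3.1 shows that deep smooth CNNs follow this objective too, which partly answers the question about deeper layers raised in [7].

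The results have limits. Formula (7) is for a normalized layer with a dense, refitted readout and the squared loss. It does not cover global average pooling, and it differs from (1). It requires large filters and a larger width, and its error is controlled on average over components. The images have finite-range dependence and a bounded condition number, and $t$ grows only after the size limits. We have not obtained a profile formula for deep networks or for the cross-entropy loss.

## Appendix A. Proofs of the Theorems

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm or the $L^2$ norm of a function of the image. The constant $C$ may change from line to line.

### A.1 Local dependence and the linear case

**Lemma A.1.** *Let $\xi$ be a centered vector whose coordinates have bounded fourth moments and a dependency graph of bounded degree. Then*

$$\|\operatorname{Cov}\xi\|\le C,\qquad\operatorname{Var}(\xi^\top B\xi)\le C\|B\|_F^2,\qquad\mathbb E(u^\top\xi)^4\le C|u|^4.$$

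*Proof.* The matrix $S=\operatorname{Cov}\xi$ has bounded absolute row sums. We may take $B$ symmetric, and then

$$\operatorname{Var}(\xi^\top B\xi)=2\operatorname{Tr}(BSBS)+\sum B_{ij}B_{kl}\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l).$$

The cumulants are bounded and vanish unless their indices form a connected set. Each pair lies in boundedly many connected quadruples, so Cauchy–Schwarz gives the second bound. Taking $B=uu^\top$ gives the third. ∎

*Proof of Proposition 2.2.* Stack the vectors $J^{-1/2}\sum_j\epsilon_{kj}p_j$ into $\bar p\in\mathbb R^{Kd}$. Its covariance given the signs has mean $I_K\otimes\Sigma$. Its entries have variance $O(1/J)$, since each patch is correlated with boundedly many others. By Lemma A.1, $\bar p$ has bounded fourth moments.

Hence $\hat S=\frac1N\sum_n\bar p^n\bar p^{n\top}\to I_K\otimes\Sigma$ in probability. Lyapunov's theorem, applied given the signs, shows that $\hat b=N^{-1/2}\sum_ny^n\bar p^n\Rightarrow\mathcal N(0,I_K\otimes\Sigma)$. Finally,

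$$\sqrt N\,w(t)=\eta\sum_{n<t}(I-\eta\hat S)^n\,\hat b,$$

and we sum the geometric series in the eigenbasis. ∎

### A.2 Proof of Theorem 3.1

Here constants may depend on the architecture and on $W$. The loss is a sum over label coordinates, so we treat one coordinate.

**Part (a).** We use only that $z_{\cdot,j}$ is a fixed centered function of $p_j$ with four moments.

Let $Z$ have rows $\zeta_n=(JK)^{-1/2}(z_{k,j}(x^n))_{k,j}$, and let $S=\mathbb E\zeta_n\zeta_n^\top$. Lemma A.1 applies to $\sqrt J\zeta_n$, so $\|S\|\le C/J$. Put $Q=(Z^\top Z+\gamma)^{-1}$. Let $Q_n$ and $A_n$ be this matrix and the optimal readout with example $n$ removed. The optimal value of (3) is the average product of label and residual, so the Sherman–Morrison formula gives

$$L=\frac1N\sum_n\frac{y^n(y^n-\zeta_n^\top A_n)}{1+\zeta_n^\top Q_n\zeta_n}.\tag{8}$$

Since $\gamma|A_n|^2\le\sum_{n'\ne n}(y^{n'})^2$, Lemma A.1 gives $\mathbb E(\zeta_n^\top A_n)^4\le C$. Removing example $n$ changes the minimum $NL$ by at most $(y^n-\zeta_n^\top A_n)^2$. The Efron–Stein inequality therefore gives $\operatorname{Var}L\le C/N$.

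The matrix $Q_n-Q$ has rank at most one and norm at most $1/\gamma$. Thus $|\operatorname{Tr}S(Q-Q_n)|\le C/J$, and Efron–Stein gives $\operatorname{Var}\operatorname{Tr}SQ\le C/J$. For any deterministic $B$ of bounded norm, Lemma A.1 and the same rank bound give

$$\zeta_n^\top BQ_n\zeta_n-\operatorname{Tr}(BQS)\to0\quad\text{in }L^2.\tag{9}$$

So the reciprocal of the denominator in (8) is $\rho+o(1)$ in $L^2$, where $\rho=(1+\mathbb E\operatorname{Tr}SQ)^{-1}$. By (A2) and independence, $\mathbb E[y^n\zeta_n^\top A_n]=0$. Hence $\mathbb EL=\rho\,\mathbb Ey^2+o(1)$.

To identify $\rho$, put $\bar Q=(N\rho S+\gamma)^{-1}$ and $B=N\bar QS$. The resolvent identity and (9) give

$$\mathbb E\operatorname{Tr}S(Q-\bar Q)=\rho\,\mathbb E\operatorname{Tr}(BQS)-\mathbb E\frac{\zeta_n^\top BQ_n\zeta_n}{1+\zeta_n^\top Q_n\zeta_n}\to0.$$

Thus $m_J=\rho/\gamma$ satisfies $\gamma m_J+\operatorname{Tr}[m_JS(1+Nm_JS)^{-1}]\to1$.

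Now $cJS$ is a finite section of the banded operator $T$. Hence $\frac1{cJ}\operatorname{Tr}\psi(cJS)\to\tau(\psi(T))$ for polynomials $\psi$, since only $o(J)$ sites are near the boundary. By approximation the same holds for continuous $\psi$. Every limit point of $m_J$ therefore solves (4). The left side of (4) is strictly increasing in $m$, so $m_J\to m$.

**Part (c).** The functional $\frac cK\tau$ is a normalized faithful trace, and $s\mapsto ms/(1+\alpha ms)$ is strictly concave. By Jensen's inequality, for every $m>0$ the left side of (4) is largest exactly when $T$ is scalar. Its root is then smallest.

**Part (b).** By induction on $t$, it suffices to show that $\nabla L(W_J)\to\nabla\mathcal L(W)$ in probability whenever the data-dependent $W_J$ converges in probability to a fixed $W$. In (2) the filters stay nonzero, because each gradient is orthogonal to its filter.

*Step 1: a uniform bound.* Let $g_W(p)$ be a coordinate of $\Gamma_W(p)$ or of $\nabla_W\Gamma_W(p)$. For $W',W''$ near $W$:

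- $|g_{W'}(p)|\le C(1+|p|)$.
- $g_{W'}(p)\to g_W(p)$ almost surely as $W'\to W$, because patches have a density.
- $|g_{W'}(p)-g_{W''}(p)|\le C|W'-W''|(1+|p|^2)$. In case (2) this requires $w_k'^\top p$ and $w_k''^\top p$ to have equal signs for all $k$.

Let $\mathcal G$ be $\{g_W\}$ or $\{g_{W'}-g_W:|W'-W|\le\varepsilon\}$, and let $\bar g=\sup_{g\in\mathcal G}|g|$. We claim that

$$\limsup_J\ \mathbb E\sup_{g\in\mathcal G}J^{-1/2}\big\|[g(p_j^n)-\mathbb Eg]_{n,j}\big\|\le C\|\bar g\|.\tag{10}$$

Split the columns into boundedly many classes, each with independent patches. Within a class, symmetrization replaces the entries by $G_{nj}g(p_j^n)$, with independent standard Gaussians $G_{nj}$, at the cost of a constant.

Condition on the patches. They admit $J^{O(1)}$ sign patterns. Intersect these with a grid of mesh $J^{-2}$ in $W'$. This reduces $\mathcal G$ to $J^{O(1)}$ members, with expected Frobenius error $o(1)$.

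For each member we use [4, Theorem 3.1]:

$$\mathbb E\|[G_{nj}b_{nj}]\|\le C\big(\sigma_1+\sigma_2+\sigma_*\sqrt{\log J}\big).$$

Here $\sigma_1,\sigma_2,\sigma_*$ are the largest row norm, column norm and absolute entry of $[b_{nj}]$. The norm is $\sigma_*$-Lipschitz in the Gaussians. By Gaussian concentration, the maximum over $J^{O(1)}$ members adds only $C\sigma_*\sqrt{\log J}$.

Bound the three parameters using $\bar g$. Eighth moments give $\mathbb E\sigma_*=O(J^{1/4})$. Each row or column average of $\bar g^2$ has fourth central moment $O(J^{-2})$, and there are $O(J)$ of them. Thus $\mathbb E(\sigma_1+\sigma_2)\le C\sqrt J(\|\bar g\|+o(1))$, which proves (10).

*Step 2: gradients.* For a directional derivative in $W$,

$$\dot L=-\frac{2\gamma}N\,y^\top(ZZ^\top+\gamma)^{-1}\dot ZZ^\top(ZZ^\top+\gamma)^{-1}y.$$

By (10), $\|Z\|$ and $\|\dot Z\|$ are bounded in probability. For the second class, $\|\bar g\|\to0$ as $\varepsilon\to0$ by dominated convergence. So replacing $W_J$ by $W$ changes $Z$, $\dot Z$ and $\dot L$ by $o_P(1)$.

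At the fixed point $W$, let $L_\varepsilon$ be the loss of the features $z+\varepsilon\dot z$. Its derivative at zero is $\dot L$, and its second derivative is $O_P(1)$ uniformly on $|\varepsilon|\le1$. Therefore

$$\dot L=(L_\varepsilon-L_0)/\varepsilon+\varepsilon\,O_P(1).$$

Apply part (a) to $L_\varepsilon$ and $L_0$, and let $\varepsilon\to0$. The limit is $\dot{\mathcal L}$, because $\dot z$ is the $L^2$ derivative of $z$ and the root of (4) is smooth in $T$. ∎

### A.3 Proof of Theorem 4.1

Constants may now depend on $t,\eta,D,\alpha,\gamma,\phi$, but not on $d$ or $K$. By scale invariance we take $\sigma^2=1/d$, and we write $g_k=w_k(0)$. By Theorem 3.1(b), it suffices to analyze gradient descent on $\mathcal L$ with step size $\eta K$.

**The limiting iteration.** Let $\mathcal H$ be the space of centered square-integrable functions of the image. Define $\Phi:\ell^2([K]\times\mathbb Z^2)\to\mathcal H$ by $\Phi\delta_{k,j}=\sqrt{c/K}\,z_{k,j}$, so that $T=\Phi^*\Phi$. Put

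$$H=(1+\alpha mT)^{-2},\qquad\Psi_k=(1+\alpha m\Phi\Phi^*)^{-2}z_{k,0}.$$

Differentiating (4) gives $(\gamma+\tau(TH))\dot m=-m\,\tau(\dot TH)$. When only filter $k$ varies,

$$\tau(\dot TH)=2\tau(\dot\Phi^*\Phi H)=\tfrac2K\langle\dot z_{k,0},\Psi_k\rangle.$$

With $r_k^2=w_k^\top\Sigma w_k$, one step is therefore

$$w_k\leftarrow w_k+\frac{2\eta\gamma m}{(\gamma+\tau(TH))\,r_k}\,(I-\Sigma v_kv_k^\top)\,\mathbb E_x\big[\phi'(v_k^\top p_0)\Psi_kp_0\big].\tag{11}$$

The increment is orthogonal to $w_k$, and $\|\Psi_k\|\le\|z_{k,0}\|\le C$. Hence

$$|g_k|\le|w_k(t)|\le|g_k|+C/|g_k|.\tag{12}$$

**Conventions.** The spectra of $P$ and $\Sigma$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$. Call a function on this interval *admissible* if it is bounded and Lipschitz uniformly in $d$.

Since $\overline{sF_t^2(h_t-\nu_t)}=0$, the quantity $\overline{F_t^2}$ is nondecreasing, so $q_t\ge s_-$. Also $\alpha/(1+\beta)\le\theta_t\le\alpha/\beta$. By induction, $F_t,M_t,h_t$ are admissible.

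For admissible $\psi$,

$$\|\psi(P)\Pi-\psi(\Sigma)\Pi\|_F^2=o(d).\tag{13}$$

For monomials this follows from (A3) and the identity

$$P^n\Pi-\Sigma^n\Pi=P(P^{n-1}\Pi-\Sigma^{n-1}\Pi)+(1-\Pi)P\Pi\,\Sigma^{n-1}\Pi.$$

Uniform approximation by Bernstein polynomials gives the general case.

Let $U_j$ denote the shift, so that $\sum_jU_j\Pi U_j^*=\ell^2I$. Let $Xu=u^\top x\in\mathcal H$, so that $X^*Y=\mathbb E[Yx]$ and $X^*X=P$. A centered function $Y_j$ of $p_j$ is orthogonal to the functions of all but $C\ell^2$ other patches. Hence

$$\Big\|\sum_jY_j\Big\|^2\le C\ell^2\sum_j\|Y_j\|^2.\tag{14}$$

By duality, the orthogonal projections of $\mathcal H$ onto the functions of the individual patches sum to at most $C\ell^2I$.

We write $A_k\approx B_k$ if the norm of $A_k-B_k$ tends to zero in probability over the initialization, for a fixed $k$. Suppose both are bounded by $C(|g_k|+|g_k|^{-1})$. By uniform integrability and exchangeability, $A_k\approx B_k$ is then equivalent to $\mathbb E\frac1K\sum_k\|A_k-B_k\|^2\to0$.

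The first lemma lets us replace the actual filters by nearby Gaussian ones.

**Lemma A.2.** *For two filter banks, any $\kappa>0$ and $n\in\{1,2\}$,*

$$\sum_k\big\|(1+\kappa\Phi\Phi^*)^{-n}z_{k,0}-(1+\kappa\tilde\Phi\tilde\Phi^*)^{-n}\tilde z_{k,0}\big\|^2\le9\sum_k\|z_{k,0}-\tilde z_{k,0}\|^2.$$

*Proof.* For operators that commute with shifts, put $\|Y\|_\tau^2=\tau(Y^*Y)$. The trace property gives $\|AYB\|_\tau\le\|A\|\|Y\|_\tau\|B\|$ and $\|Y^*Y'\|_\tau\le\|Y\|_\tau\|Y'\|$.

Let $\Delta=\Phi-\tilde\Phi$ and $R=(1+\kappa\Phi^*\Phi)^{-1}$, and define $\tilde R$ likewise. Then

$$R-\tilde R=-\kappa R(\Phi^*\Delta+\Delta^*\tilde\Phi)\tilde R.$$

We have $\|\Phi R\|,\|\tilde\Phi\tilde R\|\le1/(2\sqrt\kappa)$ and $\|\kappa\Phi R\Phi^*\|\le1$. Hence $\|R-\tilde R\|_\tau\le\sqrt\kappa\|\Delta\|_\tau$ and

$$\|\Phi R-\tilde\Phi\tilde R\|_\tau=\|\Delta\tilde R+\Phi(R-\tilde R)\|_\tau\le\tfrac94\|\Delta\|_\tau.$$

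It follows that $\Phi R^2-\tilde\Phi\tilde R^2=(\Phi R-\tilde\Phi\tilde R)R+\tilde\Phi\tilde R(R-\tilde R)$ has $\tau$-norm at most $3\|\Delta\|_\tau$. Finally, $\Phi R^n=(1+\kappa\Phi\Phi^*)^{-n}\Phi$. ∎

The second lemma replaces Gaussian integration by parts.

**Lemma A.3.** *Let $v,u$ be sequences of vectors supported on the patch, with bounded Euclidean norms, $\ell^4$ norms tending to zero, and $v^\top Pv\to1$. Then $v^\top x\Rightarrow G$. If $\psi$ is continuous off zero and $|\psi(s)|\le C(1+|s|)$, then in Euclidean norm*

$$\mathbb E[\psi(v^\top x)x]=\mathbb E[G\psi(G)]\,Pv+o(1).$$

*If $\psi$ is also bounded, then*

$$\mathbb E[\psi(v^\top x)(u^\top x)x]=\mathbb E[\psi(G)]\,Pu+\mathbb E[(G^2-1)\psi(G)]\,(u^\top Pv)\,Pv+o(1).$$

*Proof.* Let $S=(v^\top x,u^\top x)$, and let $\Theta$ satisfy $|\nabla^2\Theta(s)|\le C(1+|s|)$. Fix a pixel $i$. Form $S'$ and $S''$ by deleting from $S$ the pixels within graph distance one and two of $i$, respectively. Let $\delta_i$ be the sum of $v_{i'}^2+u_{i'}^2$ over the latter pixels.

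Then $\mathbb E[\Theta(S')x_i]=0$, and $S''$ is independent of $(S-S',x_i)$. Taylor's formula, Hölder's inequality and Lemma A.1 give

$$\mathbb E[\Theta(S)x_i]=\mathbb E\nabla\Theta(S'')\cdot\mathbb E[(S-S')x_i]+O(\delta_i)=\mathbb E\nabla\Theta(S)\cdot\big((Pv)_i,(Pu)_i\big)+O(\delta_i).$$

Moreover, $\sum_i\delta_i^2\le C\sum_i(v_i^4+u_i^4)\to0$.

Take $\Theta=e^{\mathrm i\omega s_1}$ and pair with $v$. The characteristic function $\varphi$ of $v^\top x$ then satisfies $\varphi'(\omega)=-\omega\varphi(\omega)+o(1)$ locally uniformly, which gives the normal limit.

For $\psi\in C_c^\infty$, the choice $\Theta=\psi(s_1)$ gives the first identity. The choice $\Theta=\psi(s_1)s_2$, combined with the first identity for $\psi'$, gives the second.

For general $\psi$, approximate by $C_c^\infty$ functions in Gaussian $L^2$ for the first identity and in Gaussian $L^4$ for the second. The errors are controlled by $|\mathbb E[Yx]|\le C\|Y\|$, the normal limit and the bounded fourth moments of $S$. ∎

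Fix $t$ and drop it from $F,q,M,\theta,h,\nu$. Define the reference filters $\tilde v_k=q^{-1/2}F(\Sigma)g_k$. Let $\tilde z_{k,j}$ be the centered version of $\phi(\tilde v_k^\top p_j)$, and let $\tilde\Phi$ be the corresponding operator.

For admissible $\psi$, the coordinates of $\psi(\Sigma)\tilde v_k$ are Gaussian with variance $O(1/d)$, and

$$\tilde v_k^\top\Sigma\psi(\Sigma)\tilde v_k\approx\overline{M\psi}.\tag{15}$$

Since $\overline M=1$, the hypotheses of Lemma A.3 hold in probability for $v=\tilde v_k$ and $u=\psi(\Sigma)\tilde v_k$. Its conclusions therefore hold in probability too. Define

$$Y_k[\psi]=\tilde z_{k,0}+\mu X(\psi(\Sigma)-1)\tilde v_k.$$

This is the response of filter $k$ with its linear part reweighted by $\psi$. The key lemma says that the covariance of the whole bank acts only on that linear part.

**Lemma A.4.** *For admissible $\psi$,*

$$\tilde\Phi\tilde\Phi^*\,Y_k[\psi]\approx a\mu\,X\,(M\psi)(\Sigma)\,\tilde v_k.$$

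*Proof.* Write $\tilde\Phi\tilde\Phi^*=\frac1K\sum_l\mathcal S_l$, where the operators $\mathcal S_l=c\sum_j\tilde z_{l,j}\otimes\tilde z_{l,j}$ are i.i.d. Let $\mathcal T=\mathbb E\mathcal S_l$, $V=\operatorname{Cov}\tilde v_l=F(\Sigma)^2/(qd)$, and $Y=Y_k[\psi]$.

*Step 1: the mean kernel.* The $j$th summand of $\mathcal T/c$ is the integral operator with kernel $\mathcal K(p_j,p_j')$, compressed to centered functions, where

$$\mathcal K(p,p')=\mathbb E_{\tilde v}\big[\phi(\tilde v^\top p)\phi(\tilde v^\top p')\big].$$

Put $r^2=p^\top Vp$, $r'^2=p'^\top Vp'$ and $\xi=p^\top Vp'$. Let $\phi_0(r)=\mathbb E\phi(rG)$ and $\phi_1(r)=\mathbb E\phi'(rG)$. The Hermite expansion gives

$$\mathcal K=\phi_0(r)\phi_0(r')+\phi_1(r)\phi_1(r')\,\xi+O\big(\xi^2/(rr')\big).$$

Both $\phi_0$ and $\phi_1$ are Lipschitz, and $\phi_1$ is bounded. The remainder is $O(\xi^2)$ if $r,r'\ge\frac12$, and it is always $O(|\xi|)$. Functions of $p$ alone or of $p'$ alone vanish under the compression. Up to such functions,

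$$|\mathcal K-a\xi|\le C\big(|r-1||r'-1|+|\xi|(|r-1|+|r'-1|)+\xi^2\big).$$

Let $p,p'$ be independent patches. Since $\mathbb Er^2=1$, Lemma A.1 gives $\mathbb E(r^2-1)^2\le C/d$ and $\mathbb E\xi^4\le C/d^2$. Also $\mathbb E[\xi^2\mid p]\le Cr^2/d$ and $(1+r)|r-1|=|r^2-1|$. So the right side has $L^2$ norm $O(1/d)$. Consequently

$$\mathcal T=aX\mathcal BX^*+\mathcal R,\qquad\mathcal B=c\sum_jU_jVU_j^*,\qquad\mathcal R=c\sum_j\mathcal R_j,$$

where $\mathcal R_j$ is the shift of $\mathcal R_0$, acts on centered functions of $p_j$, and has Hilbert–Schmidt norm at most $C/d$.

Since $V\preceq C\Pi/d$, we have $\|\mathcal B\|\le C$. The dual form of (14) gives $\|\mathcal R\|\le Cc\ell^2/d=C$. Hence $\|\mathcal T\|\le C$.

*Step 2: finite width.* The dual form of (14) also gives $0\preceq\mathcal S_l\preceq Cd|g_l|^2I$. Therefore

$$\mathbb E\mathcal S_l^2\preceq Cd\big(2\mathcal T+Cd\,\mathbb E[|g_l|^4\mathbf 1_{|g_l|^2>2}]\,I\big)\preceq Cd\,I.$$

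For $l\neq k$, the vectors $(\mathcal S_l-\mathcal T)Y$ are independent and centered given $g_k$. Treating $l=k$ separately, we obtain

$$\mathbb E\|(\tilde\Phi\tilde\Phi^*-\mathcal T)Y\|^2\le Cd/K+Cd^2/K^2\to0.$$

*Step 3: the nonlinear part.* Let $Y^{(j)}$ be the shift of $Y$, and put $\mathcal T_Y=c\sum_j\mathbb E\,Y^{(j)}\otimes Y^{(j)}$. Then $\|\mathcal T_Y\|\le C$, because the first term of $Y$ contributes at most $2\mathcal T$ and the second is bounded in the same way as $X\mathcal BX^*$. By (14) and stationarity,

$$\mathbb E\|\mathcal RY\|^2\le Cc^2\ell^2\sum_j\mathbb E\|\mathcal R_0Y^{(j)}\|^2=Cd\operatorname{Tr}(\mathcal R_0\mathcal T_Y\mathcal R_0)\le C/d.$$

*Step 4: the linear part.* Lemma A.3 and (A3) give $X^*Y\approx\mu P\psi(\Sigma)\tilde v_k\approx\mu u$, where $u=\Sigma\psi(\Sigma)\tilde v_k$. Since $P$ commutes with shifts,

$$q\mathcal B-F(P)^2=\ell^{-2}\sum_jU_j\Delta U_j^*,\qquad\Delta=F(\Sigma)^2\Pi-\Pi F(P)^2.$$

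The range of $\Delta$ is supported on one patch, and each pixel lies in $\ell^2$ patches. Using $\operatorname{Cov}u\preceq C\Pi/d$ and (13),

$$\mathbb E|(q\mathcal B-F(P)^2)u|^2\le\ell^{-2}\sum_j\mathbb E|\Delta U_j^*u|^2\le C\|\Delta\|_F^2/d\to0.$$

By (13) again, $\mathcal Bu\approx q^{-1}F(\Sigma)^2u=(M\psi)(\Sigma)\tilde v_k$. Combining the four steps proves the lemma. ∎

**The induction.** We prove that $w_k(t)\approx F_t(\Sigma)g_k$. This is trivial for $t=0$. Assume it at time $t$. By (15), $r_k\approx\sqrt q$ and $v_k\approx\tilde v_k$, and hence $z_{k,0}\approx\tilde z_{k,0}$.

Set $\kappa=\theta/a$. Lemma A.4 says that

$$(1+\kappa\tilde\Phi\tilde\Phi^*)\,Y_k[\psi]\approx Y_k[(1+\theta M)\psi].$$

The inverse of the operator on the left is a contraction, and $Y_k[1]=\tilde z_{k,0}$. We apply this with $\psi=(1+\theta M)^{-1}$ and $\psi=(1+\theta M)^{-2}$, and then use Lemma A.2. This yields

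$$(1+\kappa\Phi\Phi^*)^{-n}z_{k,0}\approx Y_k[(1+\theta M)^{-n}],\qquad n=1,2.\tag{16}$$

Lemma A.3 and the fourth moment bound give $\|\tilde z_{k,0}\|^2\approx a+b$ and $X^*\tilde z_{k,0}\approx\mu P\tilde v_k$. With (15), $\langle\tilde z_{k,0},Y_k[\psi]\rangle\approx b+a\overline{M\psi}$. Pairing (16) with $z_{k,0}$ and averaging over $k$, we get

$$\tau\big[T(1+\kappa T)^{-n}\big]\approx b+a\,\overline{M(1+\theta M)^{-n}}.$$

By the case $n=1$ and (5), the left side of (4), evaluated at $\theta/(\alpha a)$, is $1+o_P(1)$. Its slope is at least $\gamma$, so $m\approx\theta/(\alpha a)$. Since $|\partial_\kappa(1+\kappa s)^{-2}|\le2/\kappa$ for all $s\ge0$, we may replace $\alpha m$ by $\kappa$. Thus

$$\Psi_k\approx Y_k[h],\qquad\gamma+\tau(TH)\approx a(\beta+\nu).$$

It remains to evaluate the expectation in (11). The function $\phi'$ is bounded and continuous off zero, and $\tilde v_k^\top p_0$ is asymptotically Gaussian. Hence the $L^4$ norm of $\phi'(v_k^\top p_0)-\phi'(\tilde v_k^\top p_0)$ is $o_P(1)$. The $L^4$ norm of $Y_k[h]$ is at most $C|g_k|$. Lemma A.3, applied to $\phi'\phi$ and $\phi'$, now gives

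$$\mathbb E_x[\phi'(v_k^\top p_0)\Psi_kp_0]\approx\mathbb E_x[\phi'(\tilde v_k^\top p_0)Y_k[h]\,p_0]\approx a\Sigma h(\Sigma)\tilde v_k+\omega_k\Sigma\tilde v_k,$$

for a scalar $\omega_k=O_P(1)$.

By (15), the factor $I-\Sigma v_kv_k^\top$ asymptotically removes the last term and maps the first to $a\Sigma(h(\Sigma)-\nu)\tilde v_k$. Substituting into (11),

$$w_k(t+1)\approx\Big[I+\frac{2\eta\gamma\theta}{\alpha a\,q(\beta+\nu)}\,\Sigma\,(h(\Sigma)-\nu)\Big]F(\Sigma)g_k=F_{t+1}(\Sigma)g_k.$$

This closes the induction. By (12), the convergence also holds in mean square averaged over $k$, which is the first claim.

The filters $F_t(\Sigma)g_k$ have a profile $\tilde e_i$ distributed as $\sigma|F_t(\lambda_i^2)|\sqrt{\chi_K^2/K}$. The triangle inequality gives

$$\sum_i(e_i-\tilde e_i)^2\le\frac1K\sum_k|w_k(t)-F_t(\Sigma)g_k|^2.$$

Since $\sigma^2=1/d$ and $K\to\infty$, formula (7) follows. ∎

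### A.4 Proof of Theorem 4.2

Constants here depend only on $D,\alpha,\gamma,\phi$. We regard $F$ as the vector $(F(\lambda_i^2))_i$, with norm $\|F\|^2=\overline{F^2}$. Define $\Lambda(F)=\gamma\theta/(\alpha a)\in(0,1]$ through (5).

**Descent.** Differentiating (5) gives

$$(\beta+\nu)\dot\theta=-\theta\,\overline{h\dot M}=-\frac{2\theta}q\,\overline{sF(h-\nu)\dot F}.$$

Thus (6) is $F_{t+1}=F_t-\eta\nabla\Lambda(F_t)$. In terms of the unit vector $u=\sqrt{s/q}\,F$,

$$-\nabla\Lambda=\frac{2\Lambda}{(\beta+\nu)\sqrt q}\,\sqrt s\,\Big(\frac u{(1+\theta u^2)^2}-\nu u\Big),\qquad\nu=\Big\langle u,\frac u{(1+\theta u^2)^2}\Big\rangle.$$

On $\{\|F\|\ge1\}$, the maps $u$, $q^{-1/2}$ and $\theta$ are bounded and have bounded differentials. The scalar function $u/(1+\theta u^2)^2$ has bounded partial derivatives for $\theta\in[\alpha/(1+\beta),\alpha/\beta]$. So the Hessian of $\Lambda$ is bounded on this set, uniformly in $d$.

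Each step is orthogonal to $F_t$, so the segment it traverses stays in this set. For small $\eta$,

$$\Lambda(F_{t+1})\le\Lambda(F_t)-\tfrac\eta2\|\nabla\Lambda(F_t)\|^2.\tag{17}$$

It follows that $\|F_t\|^2=1+\eta^2\sum_{n<t}\|\nabla\Lambda(F_n)\|^2\le1+2\eta$. Hence $q_t$ is bounded above and below, and $M_t$ is comparable to $F_t^2$. Decreasing $\eta_*$ if necessary, each factor in (6) lies in $[\frac12,2]$.

**Bounds on the gains.** Since $\overline{M_t}=1$, the components with $M_t\ge\frac12$ contribute at least $\frac12$ to this average. Therefore

$$1-\nu_t=\overline{M_t(1-h_t)}\ge\tfrac12\big(1-(1+\theta_t/2)^{-2}\big)\ge1/C.$$

A gain below a fixed small threshold thus has $h_t>\nu_t$ and increases. A step can at most halve a gain, so $F_t\ge1/C$ for all $t$.

At least half of the components have $M_t\le2$, and now all have $M_t\ge1/C$. Hence $\nu_t\ge1/C$. A gain above a fixed large threshold thus has $h_t<\nu_t$ and decreases. A step can at most double a gain, so $F_t\le C$ for all $t$.

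**The rate.** On this range of $M$, the map $M\mapsto(1+\theta M)^{-2}$ has slope bounded away from zero. Taking variances over components,

$$\|\nabla\Lambda\|^2\ge\overline{(h-\nu)^2}/C\ge\operatorname{Var}(h)/C\ge\overline{(M-1)^2}/C.$$

Using $\overline M=1$, equation (5) can be rewritten as

$$\beta\theta+\frac\theta{1+\theta}-\alpha=\frac{\theta^2}{(1+\theta)^2}\,\overline{\Big(\frac{(M-1)^2}{1+\theta M}\Big)}.$$

The left side has slope between $\beta$ and $\beta+1$ in $\theta$. Let $\theta_*$ be its root, and put $\Lambda_*=\gamma\theta_*/(\alpha a)$. Then $\Lambda(F_t)-\Lambda_*$ is comparable to $\overline{(M_t-1)^2}$. By (17),

$$\Lambda(F_{t+1})-\Lambda_*\le(1-\eta/C)\,(\Lambda(F_t)-\Lambda_*),$$

which proves the first claim.

**Spatial decorrelation.** We have $\mathcal C_t(j)=\frac1K\sum_kv_k^\top PU_jv_k$. By Theorem 4.1 and (13), $v_k\approx q_t^{-1/2}F_t(P)g_k$. Hence

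$$\mathcal C_t(j)=d^{-1}\operatorname{Tr}\big(\Pi M_t(P)U_j\Pi\big)+o_P(1).$$

For $j\neq0$ we have $\operatorname{Tr}(\Pi U_j\Pi)=0$, so we may replace $M_t$ by $M_t-1$. Cauchy–Schwarz and (13) give

$$|\mathcal C_t(j)|\le d^{-1/2}\|(M_t(P)-1)\Pi\|_F+o_P(1)=\Big(\overline{(M_t-1)^2}\Big)^{1/2}+o_P(1).$$

The first claim now completes the proof. ∎
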